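# Minimum variance and inefficiency constant of importance sampling for Euler schemes stopped at exit times

Claude

*Autonomous unpublished manuscript*

## Abstract

For many functionals of a diffusion run until it leaves a domain, importance sampling (IS) with a suitable additional drift has zero variance. This property is lost when the diffusion is replaced by an Euler scheme with a time step $h$. We find the exact leading terms, as $h\to0$, of the lowest variance and the lowest inefficiency constant achievable by any adapted change of drift, for elliptic diffusions in smooth bounded domains of any dimension. For committors the minimum variance is of order $\sqrt h$. Its coefficient is a boundary integral times a universal number, which comes from a nonlinear analogue of the continuity correction for Gaussian random walks. For positive boundary data, in particular after adding a positive constant to the payoff of a committor, the minimum variance is $Kh+o(h)$ for an explicit $K$. The minimum inefficiency constant grows like $h^{-1/2}$ in the first case and converges in the second. Minimization of cross-entropy is asymptotically optimal in the second case but not in the first. In the first case the zero-variance drift of the diffusion gives infinite variance.

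## 1 Introduction

This work is about estimating expectations $u(x_0)$ of functionals of a diffusion started at $x_0$ and run until it leaves a domain $D$. Examples are committors and moment-generating functions (MGFs) of exit times, which describe rare transitions in molecular dynamics. In importance sampling (IS) one simulates the diffusion with an additional drift, called an IS drift, and reweights the result. For the diffusion matrix $\sigma$, the IS drift $r^*=\sigma^T\nabla\ln u$ leads to zero variance under suitable assumptions [1, 17]. Many adaptive methods try to approximate $r^*$; see e.g. [2, 13, 15].

What is simulated in practice is an Euler scheme with a time step $h$. Badowski [2] developed methods for choosing its IS drift in a linear family by minimizing estimators of cross-entropy, mean square, and inefficiency constant. The last quantity is the variance times the mean cost of a replicate [9]. He gave the intuition, supported by experiments, that drifts close to $r^*$ should have low variance for small $h$ [2, Section 5.6]. He also observed that adding a constant to the payoff of a committor lowered both the variance and the inefficiency constant [2, Section 10.2]. This leaves open how low the minimized functions can be when the family of drifts is unrestricted, whether the three criteria then agree, and what the added constant does. We answer these questions in the limit $h\to0$.

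The bias of a stopped Euler scheme is well understood. To first order it amounts to shifting the boundary by $c_0\sqrt h$, in units of the normal noise amplitude, where $c_0=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$ [5, 10, 18]. Less is known about the variance. Its sensitivity to errors in the drift is bounded in [14] in continuous time. Upper bounds on the error of discretizing the optimal drift on a fixed horizon are given in [16], and the loss of the zero-variance property is noted in [12]. The closest sharp results known to us concern discrete hedging on a fixed horizon, a linear problem whose mean square error is of order $h$ for call payoffs and $\sqrt h$ for digital ones [11]. To our knowledge, not even the order of the minimum IS variance was known for exit problems.

Our first main result (Theorem 12) is that for a committor the minimum variance over all adapted drifts is

$$\mathrm{var}^*=2(c_1-c_0)\,u(x_0)J(x_0)\sqrt h+o(\sqrt h).$$

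Here $J$ is the integral of $|\sigma^T\nabla u|$ against the exit distribution over the part of the boundary where the payoff vanishes, and $c_1>c_0$ is a universal constant. Thus the mean behaves as if this part of the boundary were shifted by $c_0\sqrt h$, and the optimal root mean square as if it were shifted by $c_1\sqrt h$. The expansion is uniform up to the boundary once a boundary layer term is included. It shows that for paths started within $O(\sqrt h)$ of this part of the boundary, as when sampling reactive trajectories, no drift has vanishing relative variance.

Our second main result (Theorem 13) is that $\mathrm{var}^*=Kh+o(h)$ for positive boundary data. The constant $K$ consists of an integral of the squared Hessian of $\ln u$ and a boundary term with another universal constant.

From these results we obtain the minimum inefficiency constants, with cost measured in Euler steps (Theorem 15). For MGFs and translated committors they tend to positive limits, so the best possible decrease of the variance only offsets the growing cost of a path. For committors they diverge. With optimal drifts and a nonzero leading bias, accuracy $\varepsilon$ for a committor costs $\varepsilon^{-3}$ steps without an added constant and $\varepsilon^{-2}$ steps with one.

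We also compare the criteria. Minimizing the variance suffices to minimize the inefficiency constant asymptotically. The minimizer of cross-entropy is asymptotically optimal for positive data, but for committors it loses a factor bounded away from one (Theorem 17). For committors, $r^*$ itself has infinite variance for every $h$, and adapting the covariance of the increments does not improve the order $\sqrt h$.

The proofs bound the mean square through Bellman inequalities, an idea from [4, 6], and use sub- and supersolutions of a monotone scheme in the spirit of [3]. The main new ingredients are the solution of the Bellman equation on a half-line and a way of transferring it to a domain that needs no rate of convergence at infinity.

## 2 Importance sampling for Euler schemes

### 2.1 The diffusion problem

We assume the following condition throughout.

**Condition 1.** $D\subset\mathbb R^m$ is a bounded connected open set with a $C^\infty$ boundary. The functions $\mu:\mathbb R^m\to\mathbb R^m$, $\sigma:\mathbb R^m\to\mathbb R^{m\times d}$, $\beta:\mathbb R^m\to(-\infty,0]$, and $g:\mathbb R^m\to[0,\infty)$ are smooth and bounded together with all their derivatives, and $\sigma\sigma^T$ is positive definite on $\overline D$. The set $\Gamma_1=\{x\in\partial D:g(x)>0\}$ is nonempty, and $g$ vanishes on a neighbourhood of $\Gamma_0=\partial D\setminus\Gamma_1$.

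For a committor, $\beta=0$ and $g$ equals $0$ and $1$ on two disjoint closed sets forming the complement of $D$. A translated committor has $g+a$ in place of $g$, for an added constant $a>0$. For an MGF, $g=1$ and $\beta$ is a negative constant. In the last two cases $\Gamma_0=\emptyset$.

Let $dY_t=\mu(Y_t)dt+\sigma(Y_t)dB_t$, let $\tilde\tau$ be the exit time of $Y$ from $D$, and let $\tilde e_t=\exp(\int_0^t\beta(Y_s)ds)$. Let $\mathcal Lz=\frac12\mathrm{Tr}(\sigma\sigma^T\nabla^2z)+\mu^T\nabla z+\beta z$. For smooth $k$ and $b$,

$$\mathcal G(k,b)(x)=\mathbb E_x\Big(\int_0^{\tilde\tau}\tilde e_tk(Y_t)dt+\tilde e_{\tilde\tau}b(Y_{\tilde\tau})\Big)$$

is the solution of $\mathcal Lz=-k$ in $D$, $z=b$ on $\partial D$, and it is smooth on $\overline D$ [7, Chapter 6]. The quantity of interest is $u=\mathcal G(0,g)$.

Fix a function $\rho$, bounded with all its derivatives, such that $D=\{\rho>0\}$ and $|\sigma^T\nabla\rho|=1$ on $\partial D$. Since $u-g$ vanishes on $\partial D$, we have

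$$u=g+j\rho$$

for some $j$ smooth on $\overline D$. We extend $j$, and later other smooth functions on $\overline D$, to smooth compactly supported functions on $\mathbb R^m$. We extend $u$ by the above formula. From the strong maximum principle and Hopf's lemma [7, Chapter 3], $j=|\sigma^T\nabla u|>0$ on $\Gamma_0$ and $u\ge c\rho$ on $D$. Let $\theta_0+\theta_1=1$ be a smooth partition of unity with $\theta_i=1$ near $\Gamma_i$.

By $c$ and $C$ we denote positive constants independent of $h$. Unless stated otherwise, $h$ is sufficiently small and limits are taken as $h\to0$.

### 2.2 The minimized functions

Let $\eta,\eta_1,\eta_2,\ldots$ be i.i.d. $\mathcal N(0,I_d)$ under $\mathbb P$, and let $\mathcal F_k$ be generated by $\eta_1,\ldots,\eta_k$. For $x\in D$ we write

$$x'=x+h\mu(x)+\sqrt h\,\sigma(x)\eta,\qquad y=y(x)=\rho(x)/\sqrt h.$$

The Euler scheme $X$ starts at $x_0\in D$ and makes such steps using $\eta_1,\eta_2,\ldots$. Its exit time $\tau$ from $D$ has a geometric tail. Let

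$$e_k=\exp\Big(h\sum_{i<k}\beta(X_i)\Big),\quad Z=e_\tau g(X_\tau),\quad u_h(x)=\mathbb E_x(Z),\quad \mathcal G_hf(x)=\mathbb E_x\sum_{k<\tau}e_kf(X_k).$$

We have $u_h=g$ outside $D$. For each fixed $h$ we have $\inf_Du_h>0$, since a single step can reach a ball outside $D$ on which $g>0$.

As in [2], a tilting process is any adapted $\mathbb R^d$-valued process $\lambda=(\lambda_k)$. Under the IS distribution $\mathbb Q=\mathbb Q(\lambda)$, the law of $\eta_{k+1}$ given $\mathcal F_k$ is $\mathcal N(\lambda_k,I_d)$. An IS drift $r$ corresponds to $\lambda_k=\sqrt h\,r(X_k)$. Let

$$\ell_\lambda(\eta)=\exp(-\lambda^T\eta+|\lambda|^2/2),\qquad L_k=\prod_{i<k}\ell_{\lambda_i}(\eta_{i+1}).$$

The IS estimator $ZL_\tau\mathbb 1(\tau<\infty)$ has mean $u_h(x_0)$ under $\mathbb Q$. Its mean square, variance, and inefficiency constant are

$$\mathrm{msq}(\lambda)=\mathbb E(Z^2L_\tau),\qquad \mathrm{var}(\lambda)=\mathrm{msq}(\lambda)-u_h(x_0)^2,\qquad \mathrm{ic}(\lambda)=\mathbb E_{\mathbb Q}(\tau)\,\mathrm{var}(\lambda),$$

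where $\mathrm{ic}=\infty$ if the mean cost is infinite. Their infima over all tilting processes are denoted by $w_h(x_0)^2$, $\mathrm{var}^*$, and $\mathrm{ic}^*$. Lower bounds on these infima apply to every parametrization of the drift and every method of tuning it.

The zero-variance distribution $\mathbb Q^*$ of the scheme has density $Z/u_h(x_0)$. Under it $X$ is a Markov chain, and the noise used at $x\in D$ has density

$$p_x(\eta)=e^{h\beta(x)}u_h(x')/u_h(x)$$

with respect to $\mathcal N(0,I_d)$. Its expectation satisfies $\mathbb E^*_x\sum_{k<\tau}f(X_k)=\mathcal G_h(u_hf)(x)/u_h(x)$. By the chain rule, the cross-entropy distance of $\mathbb Q^*$ from $\mathbb Q(\lambda)$ is minimized by $\lambda_k=\lambda^{\rm ce}(X_k)$, where $\lambda^{\rm ce}(x)=\mathbb E(\eta\,p_x(\eta))$.

Let $v=\mathrm{var}(\lambda)/u_h(x_0)^2$. The Cauchy–Schwarz inequality gives

$$\mathbb E(Z^2L_\tau\mid\mathcal F_{n\wedge\tau})\ge e_{n\wedge\tau}^2L_{n\wedge\tau}u_h(X_{n\wedge\tau})^2,\tag{1}$$

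and, for $B\in\mathcal F_\tau$,

$$(\mathbb Q^*(B)-\mathbb Q(B))^2\le v\,\mathbb Q(B),\qquad \mathbb Q^*(B)^2\le(1+v)\,\mathbb Q(B).\tag{2}$$

The density process of $\mathbb Q^*$ with respect to $\mathbb Q$ is the martingale $M_k=e_kL_ku_h(X_k)/u_h(x_0)$, stopped at $\tau$. From (1), $\mathbb E_{\mathbb Q}(M_k^2)\le1+v$. Let $\chi(x,\lambda)=\mathbb E(p_x^2\ell_\lambda)-1$ be the one-step Pearson divergence. Orthogonality of the martingale increments gives

$$v\ge\mathbb E_{\mathbb Q}\sum_{k<\tau}M_k^2\chi(X_k,\lambda_k)=\mathbb E^*\sum_{k<\tau}M_k\chi(X_k,\lambda_k).\tag{3}$$

### 2.3 Helper lemmas

For $F:\mathbb R^d\to[0,\infty)$, let $N(F,\lambda)=(\mathbb E(F^2\ell_\lambda))^{1/2}$ and $N(F)=\inf_\lambda N(F,\lambda)$. The functional $N$ is monotone and positively homogeneous, and $N(F)^2$ is superadditive in $F^2$. If $F(\eta)=f(\nu^T\eta)$ for a unit vector $\nu$, then $N(F)$ equals the one-dimensional $N(f)$.

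**Lemma 2.** Let $0\le F\le C(1+|\eta|)$ and $\mathbb EF>0$.

1. $N(F,\cdot)$ has a unique minimum point. We have $N(F)\ge\mathbb EF$, with strict inequality if $F$ vanishes on a half-space.
2. If $F_n\to F$ in probability and $0\le F_n\le C(1+|\eta|)$, then $N(F_n)\to N(F)$.
3. Let $F=a(1+\lambda^T\eta+r(\eta))$, where $a>0$, $|\lambda|^2\le t$, and $|r|\le t(1+|\eta|)^6$. For $t\le t_d$ we have $N(F)-\mathbb EF\le C_dat^2$, where $t_d,C_d>0$ depend only on $d$.

*Proof.* The function $\ln N(F,\lambda)^2$ is the sum of $|\lambda|^2/2$ and a finite convex function, so it has a unique minimum point. We have $N(F,\lambda)\ge\mathbb EF$ by the Cauchy–Schwarz inequality, with equality only for $F$ proportional to $1/\ell_\lambda$.

In the second point, dominated convergence at a fixed $\lambda$ gives $\limsup N(F_n)\le N(F)$. For the opposite inequality, pass to a subsequence along which the minimum points $\lambda_n$ converge or tend to infinity, and use Fatou's lemma. In the latter case $\ell_{\lambda_n}\to\infty$ pointwise.

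In the third point, $|1/\ell_\lambda-1-\lambda^T\eta|\le Ct(1+|\eta|)^2e^{|\eta|}$. Hence

$$N(F,\lambda)^2-(\mathbb EF)^2\le\mathbb E((F-a/\ell_\lambda)^2\ell_\lambda)\le Ca^2t^2,$$

and $\mathbb EF\ge a/2$ for small $t$. ∎

For $x\in D$ and a bounded measurable $F$ on $\mathbb R^m$, nonnegative in the last two formulas, let

$$P_hF(x)=e^{h\beta(x)}\mathbb EF(x'),\qquad T_h^\lambda F(x)=e^{h\beta(x)}N(F(x'),\lambda),\qquad T_hF=\inf_\lambda T_h^\lambda F.$$

If $F=g$ outside $D$, then optional stopping gives

$$F-u_h=\mathcal G_h(F-P_hF).\tag{4}$$

**Lemma 3.** Let $F\ge0$ be bounded and measurable, with $F=g$ outside $D$.

1. If $T_h^{\lambda(x)}F(x)\le F(x)$ on $D$ for a measurable $\lambda(\cdot)$, then $\lambda_k=\lambda(X_k)$ has mean square at most $F(x_0)^2$.
2. If $T_hF\ge F$ on $D$, then for every tilting process
$$\mathrm{msq}(\lambda)\ge F(x_0)^2+\mathbb E\sum_{k<\tau}e_k^2L_k\big((T_h^{\lambda_k}F)^2-F^2\big)(X_k)\ge F(x_0)^2.$$

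*Proof.* Let $W_n=e_n^2L_nF(X_n)^2$, stopped at $\tau$. In the first case $W$ is a nonnegative supermartingale and we use Fatou's lemma.

In the second case we may assume that $\mathrm{msq}(\lambda)<\infty$. The middle expression equals $\lim_n\mathbb EW_n$. Since $F/u_h$ is bounded on $D$, (1) shows that $\mathbb E(W_n;\tau>n)$ is at most a constant times $\mathbb E(Z^2L_\tau;\tau>n)$, which tends to zero. Thus $\mathbb EW_n\to\mathrm{msq}(\lambda)$. ∎

## 3 The problem on a half-line

### 3.1 The linear problem

By a profile we mean a function on $\mathbb R$ which vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and grows at most linearly. Relations between profiles are understood on $[0,\infty)$. For $\xi\sim\mathcal N(0,1)$ and $y\ge0$, let

$$Pf(y)=\mathbb Ef(y+\xi),\qquad Tf(y)=N(f(y+\cdot))\quad(f\ge0).$$

Translations of a measurable function are continuous in probability. So by Lemma 2 these formulas define profiles for all measurable $f$ of at most linear growth.

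Let $S_k$ be a random walk with $\mathcal N(0,1)$ steps, and let $\tau_0=\inf\{k:S_k<0\}$. For $s\ge0$, the law of $\xi-s$ given $\xi>s$ is stochastically dominated by that of $|\xi|$. Hence

$$\mathbb E_y(S_{\tau_0}^2)\le1,\qquad y\ge0.\tag{5}$$

The profile $\phi(y)=y-\mathbb E_y(S_{\tau_0})$ satisfies $P\phi=\phi$ and $y<\phi\le y+1$. We use the classical fact [18] that the mean overshoot $\phi(y)-y$ tends to $c_0$ as $y\to\infty$.

**Lemma 4.** Let $f$ be a bounded profile such that $f-Pf$ is nonnegative and tends to zero at infinity. Then $f(\infty)=\lim_{y\to\infty}f(y)$ exists, and it is positive unless $f=Pf$.

*Proof.* The process $f(S_{k\wedge\tau_0})$ is a bounded supermartingale, so $f\ge0$. For each $n$, telescoping gives $f(y)-\mathbb Ef(y+\sqrt n\xi)\to0$ as $y\to\infty$. The subtracted function is Lipschitz with constant $\|f\|_\infty/\sqrt n$. Thus $f(y+t)-f(y)\to0$, locally uniformly in $t$.

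Stop the walk when it first falls below a level $a$. From (5) we get $\inf_{y\ge a}f(y)\ge f(a)-o(1)$ as $a\to\infty$, so the limit exists. If $f\ne Pf$, then $f\ne0$, and hence $f\ge Pf>0$. Taking $a=2$ then gives $f(\infty)\ge\frac34\min_{[0,2]}f>0$. ∎

For a nonnegative profile $q$, let

$$V_q(y)=\mathbb E_y\sum_{k<\tau_0}q(S_k),\qquad \langle q\rangle=2\int_0^\infty q(y)\phi(y)\,dy.$$

**Lemma 5.** If $q$ has compact support, then $V_q=q+PV_q$ is a bounded profile and $V_q(\infty)=\langle q\rangle$.

*Proof.* We have $q\le C(\mathbb 1_{[0,\infty)}-P\mathbb 1_{[0,\infty)})$, so $V_q\le C$. The limit exists by Lemma 4.

Let $G_a(s)=a^2-(a-s)_+^2$ for $s\in\mathbb R$, and $q_a(s)=G_a(s)-\mathbb EG_a(s+\xi)$ for $s\ge0$. Then $q_a\ge0$, and $\int_0^\infty|q_a-\mathbb 1_{[0,a]}|$ is bounded in $a$. For $y\le a$, optional stopping gives

$$V_{q_a}(y)=G_a(y)-\mathbb E_yG_a(S_{\tau_0})=2a\phi(y)+O(1+y^2).$$

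The killed walk has a symmetric kernel, so $\int q_aV_q=\int qV_{q_a}$. Divide by $a$ and let $a\to\infty$. ∎

Let us define

$$\gamma(y)=\min_{\lambda\in\mathbb R}\mathrm{Var}(\phi(y+\xi)-\lambda\xi),\qquad c_2=\langle\gamma\rangle.\tag{6}$$

Then $0<c_2\le1$. Indeed, $\gamma>0$ because $\phi(y+\cdot)$ is not affine. The process $\phi(S_k)-S_k$, stopped at $\tau_0$, is a martingale ending at $-S_{\tau_0}$, and its conditional variances are at least $\gamma(S_k)$. Thus $V_\gamma\le1$ by (5), and we apply Lemma 5 to compactly supported $q\uparrow\gamma$.

### 3.2 The nonlinear problem

**Theorem 6.** There is a profile $\psi>\phi$ such that $T\psi=\psi$ and

$$c_1:=\lim_{y\to\infty}(\psi(y)-y)\in(c_0,\infty).$$

It is smooth on $(0,\infty)$, and the minimum in $T\psi(y)$ is attained at $\lambda=\psi'(y)/\psi(y)$.

*Proof.* Let $W(z)=z^2-1$. For $z>1$, $\lambda=1/z$, and $t=z^{-2}$,

$$\mathbb E(W(z+\xi)\ell_\lambda(\xi))=e^t\,\mathbb EW(z-\lambda+\xi)=W(z)e^t(1-t)\le W(z)(1-t^2/2).$$

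Replacing $W$ by its positive part increases the left-hand side by at most $e\,\mathbb P(\xi>z-2)$. For some $z_0\ge2$, this is at most $W(z)t^2/2$ whenever $z\ge z_0$. So the profile $\psi_0(y)=W(y+z_0)^{1/2}$ satisfies $T\psi_0\le\psi_0$ and $\phi\le\psi_0\le y+z_0$.

Since $T\phi\ge\phi$, the iterates $T^n\psi_0$ decrease to some $\psi\ge\phi$. From Lemma 2, $\psi$ is a profile and $\psi=T\psi>P\psi\ge\phi$. Taking $\lambda=0$ and using $|\psi(y+\xi)-y|\le z_0+|\xi|$, we get

$$\psi(y)-P\psi(y)\le\frac{\mathrm{Var}(\psi(y+\xi))}{2P\psi(y)}=O(1/y).$$

Lemma 4 applied to $\psi-\phi$ now gives the statement about $c_1$.

Finally, $2\ln\psi(y)=\min_\lambda(\lambda^2+G(y-\lambda))$ for the smooth function $G(s)=\ln\mathbb E(\psi(s+\xi)^2)$. The minimized function has second derivative at least one. Its minimum point $\lambda(y)$ is therefore smooth, and $2\psi'/\psi=G'(y-\lambda(y))=2\lambda(y)$. ∎

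The construction involves none of the data of Condition 1. Theorem 12 will show that the result does not depend on the choice of $z_0$ either.

### 3.3 Strict sub- and supersolutions

We now approximate the above profiles by strict sub- and supersolutions which have an explicit form at infinity.

**Lemma 7.** Let $(S,f)$ be $(P,\phi)$, or $(T,\psi)$, or $(P(\cdot)+q,V_q)$ for $q$ as in Lemma 5. Write $f(y)=\kappa y+b+o(1)$ as $y\to\infty$, where $\kappa\in\{0,1\}$. For each small $\delta>0$ there are profiles $f_+$ and $f_-$ such that $|f_\pm-f|\le2\delta$, $\pm(f_\pm-Sf_\pm)>0$, and for large $y$

$$f_\pm(y)=\kappa y+b\pm(\delta-y^{-1/2}).\tag{7}$$

*Proof.* Choose profiles $f^{\rm out}_\pm$ of the form (7) for large $y$, with $\delta/2\le\pm(f_\pm^{\rm out}-f)\le2\delta$. Taylor's formula gives

$$\pm(f^{\rm out}_\pm-Pf^{\rm out}_\pm)=(3/8+o(1))y^{-5/2}.$$

For $S=T$, the third point of Lemma 2 with $a=f_\pm^{\rm out}(y)$ and $t=Cy^{-2}$ gives $Tf^{\rm out}_\pm-Pf^{\rm out}_\pm=O(y^{-3})$. So in all cases $f_\pm^{\rm out}$ satisfy the strict inequalities on some $[R,\infty)$.

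For small $\epsilon>0$, let $f_\pm^{\rm in}=f\pm\epsilon(\phi+\mathbb 1_{[0,\infty)})$ in the two linear cases. These satisfy the strict inequalities on all of $[0,\infty)$. For $S=T$, let

$$f_\pm^{\rm in}=(1\pm\epsilon)(\psi^2\mp\epsilon\phi^2)^{1/2}.$$

They satisfy the strict inequalities too, because $T\phi>\phi$ and superadditivity gives

$$\big(T(\psi^2-\epsilon\phi^2)^{1/2}\big)^2\le\psi^2-\epsilon(T\phi)^2,\qquad \big(T(\psi^2+\epsilon\phi^2)^{1/2}\big)^2\ge\psi^2+\epsilon(T\phi)^2.$$

In all cases $\pm(f_\pm^{\rm in}-f)$ is nonnegative and tends to infinity. For $S=T$ this follows from $\phi\le\psi$ and $(1-\epsilon)\sqrt{1+\epsilon}<1<(1+\epsilon)\sqrt{1-\epsilon}$.

Take $\epsilon$ so small that $|f_\pm^{\rm in}-f|<\delta/2$ on $[0,R]$, and set $f_+=\min(f_+^{\rm in},f_+^{\rm out})$ and $f_-=\max(f_-^{\rm in},f_-^{\rm out})$. At each point, the function attaining the minimum or maximum satisfies the strict inequality there. Since $S$ is monotone, so does $f_\pm$. For large $y$ we have $f_\pm=f_\pm^{\rm out}$. ∎

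## 4 Helper theorems for Euler schemes in a domain

Let $\omega(x)=h+(1+y)^{-5/2}$. By a boundary limit we mean a limit in which $h\to0$, the point $x\in D$ tends to some $\bar x\in\partial D$, and $y\to\bar y\in[0,\infty)$. In such a limit we write $\nu=(\sigma^T\nabla\rho)(\bar x)$, which is a unit vector.

**Condition 8.** Finitely many profiles $f_i$ equal $\kappa_iy+b_i+a_iy^{-1/2}$ for large $y$. Smooth functions $k_i$ and $z$ satisfy $\sum\kappa_ik_i=j$ and $\sum b_ik_i=z$ on $\partial D$. We have $F=g$ outside $D$, and on $D$

$$F=u+\sqrt h\Big(z+\sum_ik_i\,(f_i(y)-\kappa_iy-b_i)\Big).$$

We denote $\alpha=\sum a_ik_i$ and $f^{\bar x}=\sum k_i(\bar x)f_i$.

**Lemma 9.** Let Condition 8 hold, and let $R_0$ be sufficiently large.

1. Uniformly for $y\ge R_0$,
$$\frac{F-P_hF}{\sqrt h}=-h\mathcal Lz-\tfrac38\alpha y^{-5/2}+O\big((h^{1/10}+y^{-1})\omega\big).$$
2. In a boundary limit, $(F-P_hF)(x)/\sqrt h\to(f^{\bar x}-Pf^{\bar x})(\bar y)$.
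3. Let $f^{\bar x}>0$ for all $\bar x\in\Gamma_0$. Then $F\ge c(\rho+\sqrt h)$ on $D$. The first point holds with $T_h$ in place of $P_h$. So does the second, with $P$ replaced by $T$ if $\bar x\in\Gamma_0$ and left unchanged if $\bar x\in\Gamma_1$.

The first two points also hold for $g=u=j=0$.

*Proof.* Let $G=F-u-\sqrt hz$. For $x\in D$ we have $|G(x')|\le C\sqrt h(1+|\eta|)$. On $\{y\ge R_0/2\}$ we have $G=h^{3/4}\alpha\rho^{-1/2}$.

Let $y\ge R_0$. We claim that $G(x')$ differs from its second-order Taylor polynomial at $x$ by at most $C\sqrt h\,y^{-7/2}(1+|\eta|)^6$. For $|\eta|\le cy$, the segment from $x$ to $x'$ lies in $\{\rho\ge\rho(x)/2\}$, and we use $|\nabla^3G|\le Ch^{3/4}\rho^{-7/2}$. For $|\eta|>cy$, both $G(x')$ and the polynomial are bounded by $C\sqrt h(1+|\eta|)^2$, which suffices. In particular,

$$G(x')=G(x)+\sqrt h\,\nabla G^T\sigma\eta+O(\sqrt h\,y^{-5/2}(1+|\eta|)^6),\qquad|\nabla G(x)|\le Cy^{-3/2}.\tag{8}$$

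Taking expectations in the claim and using $|\sigma^T\nabla\rho|^2=1+O(\rho)$, we get

$$P_hG-G=\sqrt h\big(\tfrac38\alpha y^{-5/2}+O(\rho y^{-5/2}+y^{-7/2})\big).$$

Furthermore, $P_hu-u=O(h^2)$ and $P_hz-z=h\mathcal Lz+O(h^2)$. The first point follows, because

$$\rho y^{-5/2}=h^{1/10}\,h^{2/5}(y^{-5/2})^{3/5}\le Ch^{1/10}\omega.\tag{9}$$

In a boundary limit, $\rho(x')/\sqrt h\to\bar y+\nu^T\eta$. Since $u-g=j\rho$, Condition 8 gives

$$\frac{(F-g)(x)}{\sqrt h}\to f^{\bar x}(\bar y),\qquad\frac{(F-g)(x')}{\sqrt h}\to f^{\bar x}(\bar y+\nu^T\eta)\ \text{ a.s.}\tag{10}$$

The second ratio is bounded in absolute value by $C(1+|\eta|)$. As $P_hg-g=O(h)$, the second point follows.

In the third point, the lower bound on $F$ follows from $u\ge c\rho$ and $|F-u|\le C\sqrt h$ for $y\ge R_0$. For $y\le R_0$ it follows from (10) and compactness.

For $y\ge R_0$, (8) allows us to apply the third point of Lemma 2 to $F(x')$ with

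$$a=F(x),\qquad\lambda=\sqrt h\,\sigma^T\nabla F/F,\qquad t=C(hF^{-2}+\sqrt h\,y^{-5/2}F^{-1})\le Cy^{-2}.$$

This gives

$$0\le T_hF-P_hF\le C(h^2F^{-3}+hy^{-5}F^{-1})\le C\sqrt h\,y^{-3},$$

which is within the error of the first point.

If $\bar x\in\Gamma_0$, then (10) and the accompanying bound hold with $F$ in place of $F-g$, and we use the second point of Lemma 2. If $\bar x\in\Gamma_1$, then taking $\lambda=0$ gives $0\le T_hF-P_hF\le\mathrm{Var}(F(x'))/(2\mathbb EF(x'))=O(h)$. ∎

**Remark 10.** Let $S_h$ be $P_h$, or $T_h$ under the assumption of the third point. Suppose that, for one choice of the sign, $\pm\mathcal Lz<0$ on $\overline D$, $\pm\alpha<0$ on $\partial D$, and all boundary limits of $\pm(F-S_hF)/\sqrt h$ are positive. Then

$$\pm(F-S_hF)\ge c\sqrt h\,\omega\quad\text{on }D.$$

Indeed, $\pm\alpha\le-c+C\rho$ on $D$, so the first point and (9) give the inequality on $\{y\ge R\}$ for a large fixed $R$. On $\{y\le R\}$ it follows by compactness, since the boundary limits are continuous in $(\bar x,\bar y)$.

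For a fixed interior point, the expansion (11) below is that of Gobet and Menozzi [10]. We need it uniformly up to the boundary.

**Theorem 11.**

1. $\mathcal G_h\omega\le C$ on $D$, also when $\beta$ is replaced by zero.
2. For smooth $k,\tilde k$ and for $q$ as in Lemma 5, $\mathcal G_h(hk+\tilde kq(y))\to\mathcal G(k,\langle q\rangle\tilde k)$ pointwise in $D$.
3. We have $u_h\ge c(\rho+\sqrt h)$ on $D$ and, uniformly on $D$,
$$u_h=u+\sqrt h\big(c_0\mathcal G(0,j)+j\,(\phi(y)-y-c_0)\big)+o(\sqrt h).\tag{11}$$

*Proof.* For the first two points we take $g=0$, and by linearity we may assume that $\tilde k>0$. In Condition 8 use the single pair $(k_1,f_1)=(\tilde k,(V_q)_\pm)$ from Lemma 7, and $z=\mathcal G(k\pm\delta,(\langle q\rangle\pm\delta)\tilde k)$. Then $\mathcal Lz+k=\mp\delta$ and $\alpha=\mp\tilde k$. The argument of Remark 10 gives

$$\pm\big(h^{-1/2}(F-P_hF)-hk-\tilde kq(y)\big)\ge c\,\omega.$$

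Apply $\mathcal G_h$ and use (4). The function $F/\sqrt h$ is bounded and tends to $z$ pointwise in $D$. The case $k=q=0$ gives the first point, and letting $\delta\to0$ gives the second.

For the third point, fix $\Lambda>\max|j|$. Let $F^\pm$ correspond to the pairs $(j+\Lambda,\phi_\pm)$ and $(-\Lambda,\phi_\mp)$, and to $z=\mathcal G(\pm\delta,\,c_0j\pm\delta(j+2\Lambda))$. Then $\alpha=\mp(j+2\Lambda)$ and Remark 10 applies, so $F^-\le u_h\le F^+$ by (4). Both $F^\pm$ are within $C\delta\sqrt h$ of the explicit part of (11), with $C$ independent of $\delta$. This proves (11). For small $\delta$, the third point of Lemma 9 applies to $F^-$ and gives the lower bound. ∎

From (11), formula (10) and its accompanying bound hold for $F=u_h$ with $f^{\bar x}=j(\bar x)\phi$.

## 5 Asymptotic properties of the minimum variance

### 5.1 Boundary data vanishing on a part of the boundary

Let $J=\mathcal G(0,\theta_0j)$, that is

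$$J(x)=\mathbb E_x\big(\tilde e_{\tilde\tau}\,|\sigma^T\nabla u|(Y_{\tilde\tau});\ Y_{\tilde\tau}\in\Gamma_0\big).$$

If $\Gamma_0\ne\emptyset$, then $J>0$ in $D$ by the strong maximum principle.

**Theorem 12.** Let $\Gamma_0\ne\emptyset$. Uniformly on $D$,

$$w_h-u_h=\sqrt h\big((c_1-c_0)J+\theta_0j\,(\psi(y)-\phi(y)-c_1+c_0)\big)+o(\sqrt h).\tag{12}$$

In particular, for a fixed $x_0\in D$,

$$\mathrm{var}^*=2(c_1-c_0)\,u(x_0)J(x_0)\sqrt h+o(\sqrt h).$$

If instead $x_0$ tends to a point of $\Gamma_0$ with $\rho(x_0)/\sqrt h\to\bar y<\infty$, then

$$\frac{\mathrm{var}^*}{u_h(x_0)^2}\to\frac{\psi(\bar y)^2}{\phi(\bar y)^2}-1>0.$$

*Proof.* Let $F^\pm$ be given by Condition 8 for the three pairs

$$(\theta_0j,\ \psi_\pm),\qquad(\theta_1(j+\Lambda),\ \phi_\pm),\qquad(-\theta_1\Lambda,\ \phi_\mp)$$

and for $z=\mathcal G(\pm\delta,\sum b_ik_i)$. On $\Gamma_0$ we have $f^{\bar x}=j(\bar x)\psi_\pm>0$ and $\alpha=\mp j$. On $\Gamma_1$, the functions $f^{\bar x}$ and $\alpha$ are as in the proof of (11). By Lemma 7 and the homogeneity of $T$, Remark 10 applies with $S_h=T_h$. Thus $T_hF^+\le F^+$ and $T_hF^-\ge F^-$.

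The unique minimum point $\lambda(x)$ in $T_hF^+(x)$ is measurable in $x$. Lemma 3 therefore gives $F^-\le w_h\le F^+$. Both $F^\pm$ are within $C\delta\sqrt h$ of

$$u+\sqrt h\big(\mathcal G(0,(c_1\theta_0+c_0\theta_1)j)+\theta_0j(\psi(y)-y-c_1)+\theta_1j(\phi(y)-y-c_0)\big),$$

with $C$ independent of $\delta$. Subtracting (11) proves (12).

The remaining statements follow from $\mathrm{var}^*=w_h(x_0)^2-u_h(x_0)^2$. For the last one, note that in a boundary limit at $\bar x\in\Gamma_0$ we have $w_h/\sqrt h\to j(\bar x)\psi(\bar y)$ and $u_h/\sqrt h\to j(\bar x)\phi(\bar y)$. ∎

The proof produces an IS drift with variance at most $\mathrm{var}^*+C\delta\sqrt h$. Since $F^+\le Cu_h$ on $D$, its relative variance is bounded uniformly in the starting point.

### 5.2 Positive boundary data

For $\Gamma_0=\emptyset$, let $A=\sigma^T(\nabla^2\ln u)\sigma$, and let $|A|$ be its Frobenius norm. With $c_2$ as in (6), define

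$$K=u\cdot\mathcal G\big(\tfrac12u|A|^2,\ c_2j^2/g\big).\tag{13}$$

On $\partial D$ we have $j^2=|\sigma^T\nabla(u-g)|^2$. By Hopf's lemma, $K>0$ for MGFs and translated committors.

**Theorem 13.** Let $\Gamma_0=\emptyset$. For a fixed $x_0\in D$, both $\mathrm{var}^*$ and $\mathrm{var}(\lambda^{\rm ce})$ equal $K(x_0)h+o(h)$.

*Proof.* Now $u\ge c$ on $\overline D$. From (11), $|p_x-1|\le C\sqrt h(1+|\eta|)$ and $|\lambda^{\rm ce}|\le C\sqrt h$. Let $\|\cdot\|$ be the norm of $L^2(\mathcal N(0,I_d))$, and let $\Pi$ be the projection onto the orthogonal complement of the affine functions. Let

$$s(x)=\|\Pi(p_x-1/\ell_{\lambda^{\rm ce}(x)})\|,\qquad\chi_-(x)=\min_\lambda\chi(x,\lambda),\qquad\chi_+(x)=\chi(x,\lambda^{\rm ce}(x))+h^3.$$

*Step 1: the one-step divergences.* We show that, uniformly on $D$,

$$\chi_\pm=(1+o(1))s^2+O(h^3).\tag{14}$$

The Cauchy–Schwarz inequality gives $|\lambda-\lambda^{\rm ce}|^2\le\chi(x,\lambda)$. Since $\chi(x,0)\le Ch$, only $|\lambda|\le C\sqrt h$ need to be considered. For such $\lambda$, splitting the expectation at $|\eta|=h^{-1/4}$ gives

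$$\chi(x,\lambda)=\mathbb E((p_x-1/\ell_\lambda)^2\ell_\lambda)=(1+o(1))\|p_x-1/\ell_\lambda\|^2+O(h^3).$$

We also have

$$\|p_x-1/\ell_\lambda\|^2=|\lambda-\lambda^{\rm ce}|^2+\|\Pi(p_x-1/\ell_\lambda)\|^2,\qquad\|\Pi(1/\ell_\lambda-1/\ell_{\lambda^{\rm ce}})\|\le C\sqrt h\,|\lambda-\lambda^{\rm ce}|.$$

Hence $\|p_x-1/\ell_\lambda\|$ is at least $s/(1+C\sqrt h)$, and it equals $s$ for $\lambda=\lambda^{\rm ce}$. This proves (14).

*Step 2: their sum along a path.* We show that

$$h^{-1}\mathcal G_h(u_hs^2)\le C\ \text{ on }D,\qquad h^{-1}\mathcal G_h(u_hs^2)(x_0)\to K(x_0)/u(x_0).\tag{15}$$

Let $q_R$ be a profile with values in $[0,1]$, equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$.

In a boundary limit, (10) for $u_h$ gives $\Pi p_x/\sqrt h\to(j/u)(\bar x)\,\Pi\phi(\bar y+\nu^T\eta)$ in $L^2$, while $\|\Pi(1/\ell_{\lambda^{\rm ce}})\|=O(h)$. Thus $s^2/h-(j/u)^2\gamma(y)\to0$ uniformly on $\{y\le R+1\}$. From Theorem 11,

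$$h^{-1}\mathcal G_h(u_hs^2q_R(y))\to\mathcal G(0,\langle\gamma q_R\rangle j^2/g).\tag{16}$$

To treat $y\ge R$, take $F^+$ from the proof of (11), and let $\Delta=F^+-u_h$. Then $\Delta=0$ outside $D$, $P_h\Delta\le\Delta$, and $0\le\Delta\le B:=C\delta\sqrt h$. For $\Sigma(x)^2=\mathrm{Var}(\Delta(x'))$ we have

$$e^{h\beta}\Sigma^2\le P_h(\Delta^2)-(P_h\Delta)^2\le P_h(\Delta^2)-\Delta^2+2B(\Delta-P_h\Delta).$$

Applying $\mathcal G_h$ gives

$$\mathcal G_h(\Sigma^2)\le C(2B\Delta-\Delta^2)\le C\delta^2h.\tag{17}$$

In the notation of Lemma 9, $u_h=u+\sqrt hz+G-\Delta$. Let $E=C_\delta(h^{3/2}+\sqrt h\,y^{-5/2})+\Sigma$, where $C_\delta$ is sufficiently large and the other constants below are independent of $\delta$. For $y\ge R\ge R_0$, Taylor's formula and (8) give, in $L^2$,

$$\Pi p_x=\frac h{2u}\Pi(\eta^T\sigma^T\nabla^2u\,\sigma\eta)+O(E).$$

They also give

$$\lambda^{\rm ce}=\sqrt h\,\sigma^T\nabla u/u+O\big(C_\delta(h+\sqrt h\,y^{-3/2})+\Sigma\big).$$

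We have $\Pi(1/\ell_\lambda)=\frac12\Pi((\lambda^T\eta)^2)+O(|\lambda|^3)$ and $hy^{-3/2}\le C\sqrt h\,y^{-5/2}$. Hence

$$\Pi(1/\ell_{\lambda^{\rm ce}})=\frac h{2u^2}\Pi((\nabla u^T\sigma\eta)^2)+O(E).$$

Since $\|\Pi(\eta^TA\eta)\|^2=2|A|^2$, it follows that $\big|s-h|A|/\sqrt2\big|\le CE$ for $y\ge R$. From (17) and the first point of Theorem 11,

$$h^{-1}\mathcal G_h(E^2\mathbb 1(y\ge R))\le CC_\delta^2(h+R^{-5/2})+C\delta^2.$$

From the same theorem, $\mathcal G_h(\frac12hu_h|A|^2(1-q_R(y)))\to\mathcal G(\frac12u|A|^2,0)$.

We combine these facts with (16), using Minkowski's inequality. Letting $h\to0$, then $R\to\infty$, and then $\delta\to0$ gives the limit in (15). For fixed $\delta$ and $R$, the same estimates together with $\mathcal G_h\omega\le C$ give the uniform bound.

Let $H_\pm(x)=h^{-1}\mathbb E^*_x\sum_{k<\tau}\chi_\pm(X_k)$ on $D$, and $H_\pm=0$ outside $D$. From (14) and (15), for some constant $C_0$,

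$$0\le H_\pm\le C_0,\qquad H_\pm(x_0)\to K(x_0)/u(x_0)^2.\tag{18}$$

*Step 3: the upper bound.* For $\epsilon\in(0,1)$, let $\Theta(t)=(1+3\epsilon)t-\epsilon t^2/C_0$. Then $1+\epsilon\le\Theta'\le1+3\epsilon$ on $[0,C_0]$. Fix $x\in D$ and write

$$p=p_x,\quad U=p\,\ell_{\lambda^{\rm ce}},\quad H'=H_+(x'),\quad\bar H=\mathbb E(pH')=H_+(x)-\chi_+/h,\quad V=\mathbb E(p(H'-\bar H)^2).$$

We have $0\le\mathbb E(p(U-1))\le\chi_+$. Since $U\le2$ for $|\eta|\le h^{-1/4}$, we also have $\mathbb E(p(U-1)^2)\le2\chi_+$. Therefore

$$\begin{aligned}\mathbb E(pU(1+h\Theta(H')))&=\mathbb E(pU)+h\mathbb E(p\Theta(H'))+h\mathbb E(p(U-1)\Theta(H'))\\&\le1+\chi_++h\Theta(\bar H)-\epsilon hV/C_0+Ch\chi_++Ch\sqrt{\chi_+V}\\&\le1+h\Theta(H_+(x))-\epsilon\chi_+-\epsilon hV/C_0+C\sqrt h\,(\chi_++hV).\end{aligned}$$

For small $h$ this is at most $1+h\Theta(H_+(x))$. In other words, $F=u_h(1+h\Theta(H_+))^{1/2}$ satisfies $T_h^{\lambda^{\rm ce}}F\le F$. From Lemma 3, for every starting point,

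$$\mathrm{var}(\lambda^{\rm ce})\le(1+3\epsilon)\,h\,u_h(x_0)^2H_+(x_0).\tag{19}$$

*Step 4: the lower bound.* By (19), it suffices to consider tilting processes with $v\le Ch$. Let $\Xi=\sum_{k<\tau}\chi_-(X_k)$. From (18) and the Markov property, $\mathbb E^*(\Xi^2)\le2C_0^2h^2$.

Let $B_\epsilon=\{\inf_kM_k<1-\epsilon\}$. Stopping $M$ when it first falls below $1-\epsilon$ and using Doob's inequality, we get $\mathbb Q^*(B_\epsilon)\le\mathbb Q(B_\epsilon)\le v/\epsilon^2$. From (3),

$$v\ge(1-\epsilon)\big(\mathbb E^*\Xi-\mathbb E^*(\Xi;B_\epsilon)\big)\ge(1-\epsilon)\,h\big(H_-(x_0)-\sqrt{2v}\,C_0/\epsilon\big).$$

Together with (18) and (19), this proves the theorem on letting $h\to0$ and then $\epsilon\to0$. ∎

**Remark 14.** Let $\sigma$ be a constant multiple of the identity, let $\beta$ be constant, and let $\nabla g=0$ on $\partial D$. Under the zero-variance distribution of the diffusion, with expectation $\tilde{\mathbb E}$ and Brownian motion $\tilde B$, differentiating $\mathcal Lu=0$ gives $dr^*(Y_t)=-(\nabla\mu)^Tr^*dt+A\,d\tilde B_t$. The relative entropy $\frac12\tilde{\mathbb E}\int_0^{\tilde\tau}|r^*|^2dt$ is at most $\ln(\|g\|_\infty/u)$. Itô's formula for $|r^*|^2$ thus yields

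$$K/u^2\le(c_2+\tfrac12)\max_{\partial D}|r^*|^2+2\|\nabla\mu\|_\infty\ln(\|g\|_\infty/u).$$

Apart from the boundary values of $r^*$, this bound depends on the rarity only logarithmically. It does not involve the time spent in metastable wells.

## 6 Asymptotic properties of the minimum inefficiency constant

Let $t^*=\mathcal G(u,0)/u$. This is the mean exit time of the diffusion under its zero-variance distribution.

**Theorem 15.** For a fixed $x_0\in D$,

$$\sqrt h\;\mathrm{ic}^*\to2(c_1-c_0)(uJt^*)(x_0)\quad\text{if }\Gamma_0\ne\emptyset,\qquad\mathrm{ic}^*\to(Kt^*)(x_0)\quad\text{if }\Gamma_0=\emptyset.$$

*Proof.* Let $t(x)=\mathbb E_x(\tilde\tau)$, smoothly extended outside $D$. On $D$ we have $\mathbb Et(x')\le t(x)-h/2$. If $x'\notin D$, then $|t(x')|\le C\sqrt h(1+|\eta|)$ and $1+|\eta|\ge cy$. Hence $\mathbb E(|t(x')|;x'\notin D)\le C\sqrt h\,\omega$, and Theorem 11 gives $\mathbb E_x|t(X_\tau)|\le C\sqrt h$. By optional stopping, $\mathbb E_x(h\tau)\le C(\rho+\sqrt h)$. Using Theorem 11 again,

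$$\mathbb E_x^*(h\tau)=\mathcal G_h(hu_h)(x)/u_h(x)\le C_1\ \text{ on }D,\qquad\mathbb E^*_{x_0}(h\tau)\to t^*(x_0).$$

By the Markov property, $\mathbb E^*((h\tau)^2)\le2C_1^2$.

For the upper bounds, use the IS drift from the proof of Theorem 12, or $\lambda^{\rm ce}$ if $\Gamma_0=\emptyset$. Its relative variance is bounded uniformly in the starting point. From (2), $\mathbb Q_x(h\tau\le2C_1)\ge c$ for all $x\in D$, so the Markov property gives $\mathbb E_{\mathbb Q}((h\tau)^2)\le C$.

At $x_0$ we have $v\to0$, so by (2) the total variation distance between $\mathbb Q$ and $\mathbb Q^*$ on $\mathcal F_\tau$ tends to zero. Thus $\mathbb E_{\mathbb Q}(h\tau)\to t^*(x_0)$. The upper bounds follow, letting $\delta\to0$ in the first case.

For the lower bounds, the Paley–Zygmund inequality gives $\mathbb Q^*(h\tau>t^*(x_0)/2)\ge c$. From (2), every tilting process with $v<\infty$ satisfies $h\,\mathrm{ic}(\lambda)\ge cv/(1+v)$. Since $h\,\mathrm{ic}^*\to0$, tilting processes with $\mathrm{ic}(\lambda)\le\mathrm{ic}^*+h$ have $v\to0$. For them, (2) and the uniform integrability of $h\tau$ under $\mathbb Q^*$ give $\liminf\mathbb E_{\mathbb Q}(h\tau)\ge t^*(x_0)$. It remains to use $\mathrm{var}(\lambda)\ge\mathrm{var}^*$ and Theorems 12 and 13. ∎

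**Remark 16.** Suppose that the bias coefficient $\mathcal G(0,j)(x_0)$ is nonzero, and restrict $h$ to a sufficiently small interval $(0,h_0]$. Let the average of $n$ independent IS replicates estimate $u(x_0)$ with root mean square error at most $\varepsilon$. From (11) we need $h\le C\varepsilon^2$, and the mean number of Euler steps $n\mathbb E_{\mathbb Q}(\tau)$ is at least $\mathrm{ic}^*/\varepsilon^2$. Conversely, one can take $h=c\varepsilon^2$ and the drifts used above.

So the least possible mean cost is of exact order $\varepsilon^{-3}$ if $\Gamma_0\ne\emptyset$, and of exact order $\varepsilon^{-2}$ if $\Gamma_0=\emptyset$. An added constant moves a committor from the first case to the second without changing the bias.

## 7 Comparing some IS distributions for committors

**Theorem 17.** Let $\Gamma_0\ne\emptyset$, and let $x_0\in D$ be fixed.

1. The IS drift $r^*=\sigma^T\nabla\ln u$ has infinite variance for every $h>0$.
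2. $\liminf_{h\to0}\mathrm{var}(\lambda^{\rm ce})/\mathrm{var}^*>1$.
3. The variance is at least $c\sqrt h$ for every IS distribution under which $\eta_{k+1}$, given $\mathcal F_k$, is Gaussian with an arbitrary adapted mean and positive definite covariance matrix.

*Proof.* In the first point, constants may depend on $h$. Uniformly in $x\in D$, the event that $x'\in D$ and $|\eta|\le C$ has probability at least $c$. Hence $(T_h^\lambda u_h(x))^2\ge c\exp(|\lambda|^2/2-C|\lambda|)$. Near $\Gamma_0$ we have $|r^*|\ge c/\rho$. The measure $\mathbb E(L_1;X_1\in\cdot)$ has a density bounded below on $D$. So (1) with $n=2$ bounds the mean square from below by a multiple of the integral of $\exp(c/\rho^2)$ over the part of $D$ near $\Gamma_0$. This integral diverges.

For the other two points, note that $\psi/\phi$ exceeds one and tends to one, so it is not constant. Hence there is a nondegenerate compact interval $I\subset(0,\infty)$ on which $\phi'/\phi\ne\psi'/\psi$. Let $B_h=\{x\in D:y\in I,\ \theta_0(x)>0\}$, and let $\tau_I$ be the hitting time of $B_h$.

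Take a nonzero profile $q\ge0$ supported in $I$. By Theorem 11, $\mathcal G_h(\theta_0q(y))$ is bounded on $D$ and has a positive limit at $x_0$. The strong Markov property then gives $\mathbb E(e_{\tau_I};\tau_I<\tau)\ge c$. Since $u_h\ge c\sqrt h$, we get $\pi:=\mathbb Q^*(\tau_I<\tau)\ge c\sqrt h$. From (2), $\mathbb Q(\tau_I<\tau)\le2\pi+4v$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\mathbb Q}(M_{\tau_I}^2;\tau_I<\tau)\ge\frac{\pi^2}{2\pi+4v}\ge\frac{ch}{\sqrt h+v}.\tag{20}$$

In a boundary limit within $B_h$, (10) for $u_h$ gives

$$p_x\to\phi(\bar y+\nu^T\eta)/\phi(\bar y)\ \text{ in }L^2,\qquad\lambda^{\rm ce}(x)\to\nu\,\phi'(\bar y)/\phi(\bar y).$$

By Theorem 6 and the uniqueness of the minimum point, $N(\psi(y+\cdot),\phi'(y)/\phi(y))-\psi(y)$ has a positive minimum on $I$. For all small $\delta$, the same expression with $\psi_-$ in place of $\psi$ is at least half of that minimum. Thus the function $F^-$ from the proof of Theorem 12 satisfies

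$$(T_h^{\lambda^{\rm ce}}F^-)^2-(F^-)^2\ge c\,u_h^2\quad\text{on }B_h,$$

with $c$ independent of $\delta$. From the second point of Lemma 3 and (20),

$$\mathrm{var}(\lambda^{\rm ce})\ge\mathrm{var}^*-C\delta\sqrt h+\frac{ch}{\sqrt h+v}.$$

If $\mathrm{var}(\lambda^{\rm ce})\le2\,\mathrm{var}^*$, then $v\le C\sqrt h$ and the last term is at least $c\sqrt h$. Taking $\delta$ small proves the second point.

Formulas (1)–(3) and (20) remain valid for the distributions in the third point, with $\ell$ the corresponding one-step likelihood ratio. The above limits of $p_x$ define non-Gaussian laws, and the set of Gaussian laws, including the degenerate ones, is weakly closed. So on $B_h$ the total variation distance from the law with density $p_x$ to any Gaussian law is at least $c$. The Pearson divergence is then bounded below as well. From (3) and (20), $v\ge ch/(\sqrt h+v)$, which gives $v\ge c\sqrt h$. ∎

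## 8 An analytical example

Let $Y$ be a standard Brownian motion, $D=(0,1)$, and $x_0=x$. The committor for exit through $1$ is $u(x)=x$. Here $J=1-x$ and $t^*=(1-x^2)/3$, so

$$\mathrm{var}^*\sim2(c_1-c_0)\,x(1-x)\sqrt h,\qquad\mathrm{ic}^*\sim\tfrac23(c_1-c_0)\,x(1-x)(1-x^2)\,h^{-1/2}.$$

The best drift thus multiplies the variance of crude Monte Carlo by $2(c_1-c_0)\sqrt h$ asymptotically, whatever the fixed starting point.

For an added constant $a>0$ we have $u=x+a$, $A=-u^{-2}$, and $j^2=1$ on $\partial D$. Since $\mathcal L(1/u)=u^{-3}$, we have $\mathcal G(u^{-3},0)=\mathcal G(0,1/g)-1/u$. From (13),

$$K=(c_2+\tfrac12)(x+a)\Big(\frac{1-x}a+\frac x{1+a}\Big)-\frac12=c_2+(c_2+\tfrac12)\,\frac{x(1-x)}{a(1+a)}.$$

This diverges like $1/a$ as $a\to0$, in agreement with the change of order at $a=0$. As $a\to\infty$ it decreases to $c_2$, so no added constant removes the contribution of the overshoot.

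## 9 Conclusions and further ideas

We determined the leading terms of the minimum variance and inefficiency constant of IS for Euler schemes stopped at exit times, and showed that an added constant changes their order for committors. The drifts attaining these minima depend on the unknown solution. The results therefore describe the limit that adaptive methods such as those of [2] can approach with sufficiently rich bases. They do not include the cost of learning the drift.

Our limits are taken for a fixed elliptic diffusion and a constant time step. It would be interesting to treat joint limits in which the temperature or the added constant decreases with $h$, as well as degenerate diffusions. The probability of exit by a fixed time, also considered in [2], is not covered. We do not know closed forms for $c_1$ and $c_2$.

By Theorem 17, improving the order $\sqrt h$ for an untranslated committor of a given Euler scheme requires non-Gaussian one-step IS distributions. Natural candidates are the survival-conditioned steps of [8], or the densities $\phi(y+\nu^T\eta)/\phi(y)$ used in the boundary layer.
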